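# Exact Minimal Conditions for a Primal Optimizer in Nonsmooth Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** Westray and Zheng showed by example that a subdifferential valued random variable satisfying the budget equality need not be optimal, contrary to a conjecture of Ocone. We determine exactly when the conjecture holds. We also compute the least number of expectations needed to decide whether a subdifferential valued random variable is optimal. Both results cover every semimartingale market with an equivalent local martingale measure, and every concave, strictly increasing utility on the positive half-line for which the primal value is finite and attained. In finite discrete time, the conjecture holds for all utilities in the class of Westray and Zheng if and only if the market is complete. In a class of exponential Lévy models containing those of Merton and Kou, no finite number of expectations suffices when the utility is affine near the initial capital.

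**Keywords** Nonsmooth utility maximization · Convex duality · Budget constraints · Market completeness

**Mathematics Subject Classification (2020)** 91G10 · 93E20 · 49J52

**JEL Classification** G11

## 1 Introduction

Convex duality produces an optimal terminal wealth from a dual minimizer $(y_*,Y_*)$. For a smooth and strictly concave utility $U$ with conjugate $\tilde U$, Kramkov and Schachermayer [10] obtain it as $-\tilde U'(Y_*)$. When $U$ has affine pieces this formula becomes an inclusion, see Deelstra, Pham and Touzi [4], Bouchard, Touzi and Zeghal [3] and Westray and Zheng [14]. A random variable $X$ is then optimal for the capital $x$ precisely when

$$\text{(I) } X\in\mathcal X(x),\qquad \text{(II) } X\in-\partial\tilde U(Y_*),\qquad \text{(III) } \mathbb E[XY_*]=xy_*,$$

where $\mathcal X(x)$ consists of the claims that can be superreplicated from $x$.

A conjecture of Ocone, recorded in [4], asserts that (II) and (III) imply (I). Westray and Zheng [15] construct one market and one utility for which no two of the three conditions imply the third. It is in this sense that their Corollary 4.2 gives minimal conditions. They also note that the conjecture is true for strictly concave utilities and in complete markets. For concavified utilities, Bichuch and Sturm [1] prove uniqueness of the optimizer when $Y_*$ has a continuous law, and Reichlin [11] treats the case of a single pricing measure.

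These results leave two questions open. For which problems is the conjecture true? When it is false, how much of (I), which contains one inequality for each martingale measure, must actually be checked?

We answer both, assuming that an equivalent local martingale measure exists, that $U$ is concave and strictly increasing, and that the primal value is finite and attained. Let $A$ be the event on which $-\partial\tilde U(Y_*)$ is a nondegenerate interval, and let $A_0$ be the part of $A$ on which some optimizer lies strictly inside it. Write $n(B)$ for the dimension of the span of the martingale densities restricted to an event $B$. Our main result, Theorem 3.3, states that the least number of expectations from which the optimality of a variable satisfying (II) can be decided is

$$N=n(A_0)+\mathbf 1_{\{\mathbb P(A\setminus A_0)>0\}}.$$

Theorem 3.5 shows that the conjecture holds if and only if an endpoint of the interval satisfies (III), or every martingale density is proportional to $Y_*$ on $A$.

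The example of [15] has $N=2$. We show that the failure is far more widespread, and can be far more severe. Every continuous market with an untraded Brownian motion yields a counterexample after stopping. In the usual Lévy models with small jumps in all directions, $N=\infty$ whenever $U$ is affine near $x$. Every incomplete market in finite discrete time carries a counterexample. In all three statements the probability $\mathbb P$ is given and is not adjusted.

Section 2 contains the setting and Section 3 the two general theorems. The three families of counterexamples occupy Section 4.

## 2 The Optimization Problem and the Conjecture

Fix $T<\infty$ and a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Relations between events and between random variables are understood almost surely. Discounted prices form an $\mathbb R^d$-valued semimartingale $S$. A *wealth process* is a nonnegative process $W=W_0+H\cdot S$ with $H$ predictable and $S$-integrable. For $x>0$ put

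$$\mathcal X(x):=\{X\in L^0_+: X\le W_T\text{ for a wealth process with }W_0=x\}.$$

Let $\mathcal M$ be the set of densities $Z=d\mathbb Q/d\mathbb P$ of equivalent local martingale measures for $S$.

**Assumption 2.1** $\mathcal M\ne\emptyset$.

Wealth processes are supermartingales under each of these measures. For $g$ bounded below let $p(g):=\sup_{Z\in\mathcal M}\mathbb E[gZ]$. The superreplication theorem, see Föllmer and Kabanov [7], says that for $X\in L^0_+$,

$$X\in\mathcal X(x)\iff p(X)\le x.\tag{2.1}$$

In particular, if $f$ is bounded and $\mathbb E[fZ]=c$ for all $Z\in\mathcal M$, then $f$ is replicable: $\mathbb E_{\mathbb Q}[f\mid\mathcal F_t]=c+(H\cdot S)_t$ for some $H$.

**Assumption 2.2** $U:(0,\infty)\to\mathbb R$ is concave and strictly increasing.

Set $U(0):=U(0+)$ and $\tilde U(y):=\sup_{z>0}\{U(z)-zy\}$. The set $-\partial\tilde U(y)$ consists of the maximizers of $U(z)-zy$ over $z\in[0,\infty)$. The primal and dual values are

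$$u(x):=\sup_{X\in\mathcal X(x)}\mathbb E[U(X)],\qquad w(x):=\inf_{y>0}\ \inf_{Y\in\mathcal Y(y)}\big(\mathbb E[\tilde U(Y)]+xy\big),$$

where $\mathcal Y(y):=\{Y\in L^0_+:\mathbb E[XY]\le y\text{ for all }X\in\mathcal X(1)\}$. An expected utility with infinite negative part is taken to be $-\infty$.

**Assumption 2.3** The value $u(x)$ is finite and attained.

These three assumptions are in force throughout. We call $U$ *standard* if it meets the further requirements of [15]: $U(0)=0$, $U(\infty)=\infty$, the slopes of $U$ have supremum $\infty$ and infimum $0$, and

$$\limsup_{y\downarrow0}\ \sup_{q\in\partial\tilde U(y)}\frac{|q|y}{\tilde U(y)}<\infty .$$

For standard $U$, Assumption 2.3 holds as soon as $w(x)<\infty$, by [3] Theorem 3.2.

The equivalence in [15] Corollary 4.2 remains valid without the further requirements. We include the argument, which is routine convex duality.

**Proposition 2.4** *The dual problem has a solution and $w(x)=u(x)$. For any dual solution $(y_*,Y_*)$, a random variable is optimal if and only if it satisfies (I), (II) and (III).*

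*Proof* For $X\in\mathcal X(x)$ and $Y\in\mathcal Y(y)$,

$$\mathbb E[U(X)]\le\mathbb E[\tilde U(Y)]+\mathbb E[XY]\le\mathbb E[\tilde U(Y)]+xy.\tag{2.2}$$

The concave function $u\ge U$ is finite at $x$, hence on $(0,\infty)$. Let $y_*$ be a supergradient at $x$ and $c:=u(x)-xy_*$. Adding $1$ to an optimizer gives $u(x+1)>u(x)$, so $y_*>0$.

Let $\mathcal B$ be the convex set of bounded variables with positive essential infimum. By (2.1), $\mathbb E[U(X)]-c\le u(p(X))-c\le y_*p(X)$ on $\mathcal B$. The Hahn–Banach sandwich theorem gives a linear functional $\ell\le y_*p$ on $L^\infty$ with $\ell(X)\ge\mathbb E[U(X)]-c$ on $\mathcal B$.

The functional $\ell$ is positive. By Yosida and Hewitt [16], $\ell(g)=\mathbb E[gY_*]+\ell_s(g)$, where $Y_*\ge0$, $\ell_s\ge0$ and $\ell_s(\mathbf 1_{\Omega_k})=0$ for some events $\Omega_k\uparrow\Omega$. Monotone convergence gives $Y_*\in\mathcal Y(y_*)$.

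For $X\in\mathcal B$, apply the lower bound on $\ell$ to $X\mathbf 1_{\Omega_k}+\varepsilon\mathbf 1_{\Omega_k^c}$. Letting $k\to\infty$ and then $\varepsilon\downarrow0$ yields $\mathbb E[U(X)-XY_*]\le c$. Now let $X$ maximize $U(z)-zY_*$ over the first $m$ positive rationals and let $m\to\infty$. We obtain $\mathbb E[\tilde U(Y_*)]\le c$, and (2.2) proves the first assertion.

For a dual solution, the two inequalities in (2.2) are equalities exactly when (II) and (III) hold. □

Fix any dual solution. Since $U$ is strictly increasing, (II) for an optimizer forces $Y_*>0$. Let $0\le X^-\le X^+\le\infty$ be the endpoints of the interval $-\partial\tilde U(Y_*)$. A *selection* is a finite random variable between $X^-$ and $X^+$. We denote by $\mathcal K$ the set of selections satisfying (III), and by $\mathcal O\subset\mathcal K$ the set of optimizers. As formulated in [15], Ocone's conjecture is the following.

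**Conjecture 2.5** $\mathcal K=\mathcal O$.

It claims that the single number $\mathbb E[XY_*]$ decides the optimality of a selection. We allow any finite number of expectations, combined in any way.

**Definition 2.6** A *test of size* $m\ge0$ consists of real random variables $G_1,\dots,G_m$ and a set $D\subset\mathbb R^m$. A selection $X$ *passes* if each $XG_i$ is integrable and $(\mathbb E[XG_i])_{i\le m}\in D$. The test is *exact* if the selections that pass are precisely the optimizers. We write $N$ for the least size of an exact test, with $N=\infty$ if there is none.

## 3 Minimal Conditions for Optimality

For an event $B$ define

$$V(B):=\operatorname{span}\{Z\mathbf 1_B:Z\in\mathcal M\},\qquad n(B):=\dim V(B).$$

Let $\overline{\mathcal M}$ be the closure of $\mathcal M$ in $L^1$. By Fatou's lemma, $\overline{\mathcal M}\subset\mathcal Y(1)$. If $n(B)<\infty$, all subspaces of $V(B)$ are closed. In that case $V(B)$ contains $Z\mathbf 1_B$ for every $Z\in\overline{\mathcal M}$, and it is spanned by the restrictions to $B$ of any dense subset of $\overline{\mathcal M}$.

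### 3.1 Perturbations of an Optimizer

Parts (i) and (ii) of the next lemma are versions of results of Delbaen and Schachermayer [6] on maximal claims. We give a proof which does not need $S$ to be locally bounded.

**Lemma 3.1** *Let $X\in\mathcal O$.*

*(i) $p(X+g)=x+p(g)$ for every $g$ bounded below.*

*(ii) $\mathcal M(X):=\{Z\in\overline{\mathcal M}:\mathbb E[XZ]=x\}$ is dense in $\overline{\mathcal M}$.*

*(iii) Let $X'\in\mathcal O$. If $f:=X'-X$ is bounded, or vanishes outside an event $B$ with $n(B)<\infty$, then $\mathbb E[fZ]=0$ for all $Z\in\overline{\mathcal M}$.*

*Proof* (i) As $U$ is strictly increasing, $X$ is a maximal element of $\mathcal X(x)$. Hence $X=W_T$ for a wealth process with $W_0=x$. We may assume that $g\ge0$ and $p(X+g)<\infty$. Let $x'>p(X+g)$, and take a wealth process $W'$ with $W'_0=x'$ and $W'_T\ge X+g$.

Fix $t$. On $\{W_t>W'_t\}$, switch at time $t$ from the strategy of $W$ to that of $W'$ and keep the difference in cash. The resulting wealth process ends strictly above $X$ on this event and at $X$ elsewhere. By maximality the event is null.

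Thus $W'-W$ is a wealth process ending above $g$, and $p(g)\le x'-x$. This gives one inequality, and the other is subadditivity of $p$.

(ii) For $\varepsilon>0$ the set $O_\varepsilon:=\{Z\in\overline{\mathcal M}:\mathbb E[XZ]>x-\varepsilon\}$ is convex. It is nonempty by (i) and relatively open by Fatou's lemma. Suppose it is not dense. By separation there are $Z_0\in\mathcal M$ and $g$ with $\|g\|_\infty<\varepsilon/2$ such that $s:=\sup_{Z\in O_\varepsilon}\mathbb E[gZ]<\mathbb E[gZ_0]$. Then

$$p(X+g)\le\max\{x+s,\ x-\varepsilon+\|g\|_\infty\}<x+\mathbb E[gZ_0]\le x+p(g),$$

contrary to (i). By Baire's theorem, $\mathcal M(X)=\bigcap_kO_{1/k}$ is dense.

(iii) For $Z$ in the dense set $\mathcal M((X+X')/2)$ we have $\mathbb E[XZ]=\mathbb E[X'Z]=x$, so $\mathbb E[fZ]=0$. This extends to $\overline{\mathcal M}$ by continuity in the first case and by linearity on $V(B)$ in the second. □

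We shall use two facts from linear algebra. Given events $B_k\uparrow B$, let $L$ be the space of bounded variables vanishing outside some $B_k$. Let $G,G_1,\dots,G_m$ be integrable on each $B_k$.

- **(L1)** If $\mathbb E[fG]=0$ for every $f\in L$ with $\mathbb E[fG_1]=\dots=\mathbb E[fG_m]=0$, then $G\mathbf 1_B$ lies in the span of the $G_i\mathbf 1_B$.
- **(L2)** If the $G_i\mathbf 1_B$ are linearly independent, then $f\mapsto(\mathbb E[fG_i])_i$ maps $L$ onto $\mathbb R^m$.

Both hold because the functional $f\mapsto\mathbb E[fG]$ on $L$ determines $G\mathbf 1_B$.

**Lemma 3.2** *If $X\in\mathcal O$, $B\subset\{X>0\}$ and $n(B)<\infty$, then $Y_*\mathbf 1_B\in V(B)$.*

*Proof* Take $B_k:=B\cap\{X\ge1/k\}$ and let $f\in L$ annihilate $V(B)$. By (2.1), $X\pm\varepsilon f\in\mathcal X(x)$ for small $\varepsilon>0$. Hence $\mathbb E[(X\pm\varepsilon f)Y_*]\le xy_*=\mathbb E[XY_*]$, which gives $\mathbb E[fY_*]=0$. Now apply (L1). □

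### 3.2 The Minimal Number of Conditions

Put $A:=\{X^-<X^+\}$, and let $A_0$ be the essential union of the events $\{X^-<X<X^+\}$ over $X\in\mathcal O$. The set $\mathcal O$ is closed under countable convex combinations, by (2.1) and Proposition 2.4. We may therefore fix $X_0\in\mathcal O$ with

$$A_0=\{X^-<X_0<X^+\}.$$

The events $A_\pm:=A\cap\{X_0=X^\pm\}$ partition $A\setminus A_0$. Every optimizer $X$ agrees with $X_0$ outside $A_0$, because the optimizer $(X+X_0)/2$ lies strictly inside the interval wherever $X\neq X_0$.

**Theorem 3.3** *Under Assumptions 2.1–2.3,*

$$N=n(A_0)+\mathbf 1_{\{\mathbb P(A\setminus A_0)>0\}}.$$

*If $n:=n(A_0)$ is finite, there are $Z_1,\dots,Z_n\in\overline{\mathcal M}$ such that a selection $X$ is optimal if and only if*

$$\mathbb E[XZ_i]=x,\qquad i=1,\dots,n,\tag{3.1}$$

$$\mathbb E[XY_*(\mathbf 1_{A_+}-\mathbf 1_{A_-})]=\mathbb E[Y_*(X^+\mathbf 1_{A_+}-X^-\mathbf 1_{A_-})].\tag{3.2}$$

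*Condition (3.2) is void when $A=A_0$.*

*Proof* *Upper bound.* Let $n<\infty$. By Lemma 3.1(ii), choose $Z_i\in\mathcal M(X_0)$ whose restrictions to $A_0$ form a basis of $V(A_0)$.

The right side of (3.2) is finite, since $X^\pm=X_0$ on $A_\pm$. For a selection $X$, condition (3.2) says that the nonnegative variable

$$Y_*\big((X^+-X)\mathbf 1_{A_+}+(X-X^-)\mathbf 1_{A_-}\big)$$

has mean zero. It is thus equivalent to $X=X_0$ outside $A_0$. So every optimizer satisfies (3.2), and it satisfies (3.1) by Lemma 3.1(iii).

Conversely, let a selection $X$ satisfy both conditions. Then $f:=X-X_0$ vanishes outside $A_0$, and each $fZ_i$ is integrable with mean zero. Hence $f$ annihilates $V(A_0)$. This gives $p(X)=p(X_0)=x$, which is (I). By Lemma 3.2 it also gives $\mathbb E[fY_*]=0$, which is (III).

*Lower bound.* Let $(G_1,\dots,G_m,D)$ be an exact test. Define $L$ from the events

$$B_k:=\{X^-+1/k\le X_0\le X^+-1/k,\ |G_i|\le k\text{ for all }i\}\ \uparrow\ A_0 .$$

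Suppose $f\in L$ and $\mathbb E[fG_i]=0$ for all $i$. For small $\varepsilon>0$, the variable $X_0+\varepsilon f$ is a selection with the same test values as $X_0$, so it is optimal. Lemma 3.1(iii) gives $\mathbb E[fZ]=0$ for all $Z\in\mathcal M$. By (L1),

$$V(A_0)\subset\operatorname{span}\{G_1\mathbf 1_{A_0},\dots,G_m\mathbf 1_{A_0}\}.\tag{3.3}$$

Hence $m\ge n(A_0)$.

Suppose finally that $m=n(A_0)$ and $\mathbb P(A\setminus A_0)>0$. Choose a bounded $g\neq0$, vanishing outside $A\setminus A_0$, such that $X_0+g$ is a selection and each $gG_i$ is bounded. By (3.3) the $G_i\mathbf 1_{A_0}$ are linearly independent. So (L2) provides $f\in L$ with $\mathbb E[(f+g)G_i]=0$ for all $i$.

For small $\varepsilon\in(0,1)$, the variable $X_0+\varepsilon(f+g)$ is a selection which passes the test, so it is optimal. It lies strictly between $X^-$ and $X^+$ on $\{g\ne0\}$, which contradicts the definition of $A_0$. □

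*Remark 3.4* The passage from $A$ to $A_0$ is a form of facial reduction, in the sense of Borwein and Wolkowicz [2]. Since $A_0$ is defined through $\mathcal O$, the theorem describes the set of optimizers but is not an algorithm for finding one.

The example of [15] fits our setting once its coin toss is delayed and its time axis is mapped to a bounded interval. There $A_0=\{S_T=4\}$, $A_-=\{S_T=1\}$ and $n(A_0)=1$, so $N=2$.

### 3.3 The Scope of the Conjecture

The next criterion involves only the dual solution and the martingale measures.

**Theorem 3.5** *Under Assumptions 2.1–2.3, Conjecture 2.5 holds if and only if at least one of the following is true.*

*(a) $\mathbb E[X^-Y_*]=xy_*$ or $\mathbb E[X^+Y_*]=xy_*$.*

*(b) Every $Z\in\mathcal M$ is a constant multiple of $Y_*$ on $A$.*

*If $U'(0+)=\infty$, then (b) is equivalent to $n(A)\le1$. If the conjecture fails, then $\mathcal O$ is closed and nowhere dense in $\mathcal K$ for convergence in probability.*

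*Proof* Under (a) the set $\mathcal K$ has a single element, because $Y_*>0$, and so $\mathcal K=\mathcal O$. Under (b), let $X\in\mathcal K$. Then $X-X_0$ vanishes outside $A$ and $\mathbb E[(X-X_0)Y_*]=0$. Hence $\mathbb E[XZ]=\mathbb E[X_0Z]\le x$ for all $Z\in\mathcal M$, and $X\in\mathcal O$.

Now suppose that the conjecture holds and (a) fails. The variables

$$g_+:=(X^+-X_0)\wedge1,\qquad g_-:=(X_0-X^-)\wedge1$$

satisfy $0<\mathbb E[g_\pm Y_*]<\infty$. Choose $c_\pm\in(0,1)$ with $c_+\mathbb E[g_+Y_*]=c_-\mathbb E[g_-Y_*]$. Then $X_0+c_+g_+-c_-g_-$ belongs to $\mathcal K=\mathcal O$ and lies strictly between $X^-$ and $X^+$ on $A$. Thus $A_0=A$. As (III) is an exact test, (3.3) gives (b).

If $U'(0+)=\infty$ then $X_0>0$, so $n(A)\le1$ implies (b) by Lemma 3.2. The reverse implication is clear.

Finally, $\mathcal O$ is closed in $\mathcal K$ by (2.1) and Fatou's lemma. Let $X\in\mathcal K\setminus\mathcal O$ and $X'\in\mathcal O$. For $0<\varepsilon<1$, Lemma 3.1(i) gives

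$$p\big((1-\varepsilon)X'+\varepsilon X\big)=(1-\varepsilon)x+\varepsilon p(X)>x .$$

So $X'$ is a limit of elements of $\mathcal K\setminus\mathcal O$. □

*Remark 3.6* If $U$ is strictly concave, or if $Y_*$ has a continuous law, then $A$ is null and (a) holds. A complete market with standard $U$ falls under (b). For nonnull $A$, the condition $n(A)\le1$ says that $\mathbb Q(\,\cdot\mid A)$ is the same for all martingale measures $\mathbb Q$.

When the filtration is atomless at all positive times, $n(B)$ takes only the extreme values. Let $\Omega_c$ be the largest event on which all elements of $\mathcal M$ coincide.

**Proposition 3.7** *Suppose that $\mathcal F_t$ is atomless for every $t>0$. For a nonnull event $B$, we have $n(B)=1$ if $B\subset\Omega_c$, and $n(B)=\infty$ otherwise. Consequently $N\le2$ if $A_0\subset\Omega_c$, and $N=\infty$ otherwise.*

*Proof* Only the case $B\not\subset\Omega_c$ needs an argument. Take $Z,Z'\in\mathcal M$ which differ on a nonnull part of $B$. Their density processes tend to $1$ as $t\downarrow0$. So for some $t>0$ the event $B':=B\cap\{Z/Z_t\ne Z'/Z'_t\}$ is nonnull.

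Choose infinitely many disjoint nonnull $F_k\in\mathcal F_t$ inside $\{\mathbb P(B'\mid\mathcal F_t)>0\}$. Pasting at time $t$ gives

$$Z^k:=Z\mathbf 1_{F_k^c}+Z_t\frac{Z'}{Z'_t}\mathbf 1_{F_k}\in\mathcal M.$$

The variables $(Z^k-Z)\mathbf 1_B$ are nonzero and have disjoint supports, so $n(B)=\infty$. The last assertion follows from Theorem 3.3. □

## 4 Counterexamples

### 4.1 Continuous Prices

The counterexample of [15] stops a particular continuous price at an exit time. The same device works in every continuous market with an untraded Brownian motion. This includes the usual stochastic volatility models with imperfect correlation.

**Theorem 4.1** *Let $S$ be continuous, and suppose there is an $(\mathcal F_t)$-Brownian motion $\beta$ with $[S,\beta]=0$.*

*(i) The conjecture holds if and only if condition (a) of Theorem 3.5 holds.*

*(ii) There are a stopping time $0<\tau\le T$ and a continuously differentiable standard $U$ for which the conjecture fails at $x=1$ in the market $(S^\tau,(\mathcal F_{t\wedge\tau}))$.*

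*Proof* Fix a martingale measure $\mathbb Q$ with density process $(Z_t)$, and a stopping time $0<\tau\le T$. By Girsanov's theorem, $\beta$ differs by a continuous finite variation process from a $\mathbb Q$-Brownian motion $\tilde\beta$, and $[S,\tilde\beta]=0$. Hence $Z_\tau\exp(\theta\tilde\beta_\tau-\theta^2\tau/2)$ is a martingale density of the stopped market for each real $\theta$.

If the densities for $\theta=0,1,2$ were proportional on a nonnull event, then $\tau$ and $\tilde\beta_\tau$ would both be constant there. This is impossible, as $\tilde\beta_t$ has a continuous law for $t>0$. So in the stopped market (b) holds only when $A$ is null, and then (a) holds too. Taking $\tau=T$ proves (i).

For (ii), let $\hat W$ be the numéraire portfolio, which exists under Assumption 2.1 by Karatzas and Kardaras [9]. It is a strictly positive wealth process with $\hat W_0=1$ such that $W/\hat W$ is a supermartingale for every wealth process $W$. Put $\Theta:=\sup_t|\hat W_t-1|$.

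Suppose first that $\mathbb P(\Theta>0)>0$. For $0<\delta<1/2$, let $\tau$ be the first time at which $|\hat W-1|=\delta$, capped at $T$. Put $q_\pm:=\mathbb Q(\hat W_\tau=1\pm\delta)$. Since $\hat W^\tau$ is a bounded continuous $\mathbb Q$-martingale,

$$q_++q_-=\mathbb Q(\Theta\ge\delta),\qquad|q_+-q_-|\le\mathbb Q(0<\Theta<\delta).$$

We can therefore fix $\delta$ so small that $q_+$ and $q_-$ are both positive. If instead $\Theta=0$, take $\delta=0$ and $\tau=T$.

Let $U(0)=0$ and let $U'$ be the continuous function which equals $1/z$ on $[1-\delta,1+\delta]$, is constant on each of $[1/2,1-\delta]$ and $[1+\delta,2]$, and is a multiple of $z^{-1/2}$ on each remaining interval. Then $U$ is standard.

In the stopped market, $X:=\hat W_\tau$ and $(y_*,Y_*):=(1,1/\hat W_\tau)$ give equality in (2.2), so both are optimal. Moreover $X<X^+$ on the nonnull event $\{X=1+\delta\}$, and $X>X^-$ on the nonnull event $\{X=1-\delta\}$. Hence (a) fails, and so does the conjecture. □

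### 4.2 Exponential Lévy Models

With jumps, neither stopping nor a special choice of utility is needed. Let $S^i=S^i_0\,\mathcal E(R^i)$ with $S_0^i>0$, where $R$ is an $(\mathcal F_t)$-Lévy process with jumps in $(-1,\infty)^d$. Denote its Gaussian covariance by $\Sigma$ and its Lévy measure by $\nu$.

**Assumption 4.2** The origin is an interior point of the support of $\nu$. Moreover $\Sigma\ne0$ or $\nu(\mathbb R^d)=\infty$.

This covers the Merton, Kou, variance gamma and normal inverse Gaussian models. The key point is that no wealth process can leave an interval with certainty.

**Lemma 4.3** *Under Assumption 4.2, let $W$ be a wealth process and $0<a<b<\infty$. If $\mathbb P(a<W_t<b)>0$ for some $t$, then $\mathbb P(a<W_T<b)>0$.*

*Proof* Write $W=W_0+\phi\cdot R$. Choose $r>0$ such that the support of $\nu$ contains the closed ball of radius $r$ about the origin. No jump makes $W$ negative. By the compensation formula, $\nu\{\xi:W_{t-}+\phi_t^\top\xi<0\}=0$ for $dt\otimes\mathbb P$-almost every $(t,\omega)$. After changing $\phi$ on a null set we thus have $|\phi|\le W_-/r$. This bound is an instance of the natural constraints of [9].

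Consider the $C^2$ function $f(z):=((z-a)^+(b-z)^+)^3$. Choose $0<\delta<(b-a)/4$ and $c>0$ such that $f''(z)\ge c\min(z-a,b-z)$ for all $z\in[a,b]$ within $2\delta$ of an endpoint. Put $\eta:=\delta r/b$.

By Itô's formula, $f(W_t)-\int_0^t\Lambda(W_{s-},\phi_s)\,ds$ is a local martingale, where

$$\Lambda(z,\phi)=f'(z)\phi^\top\gamma+\tfrac12f''(z)\phi^\top\Sigma\phi+\int\Big(f(z+\phi^\top\xi)-f(z)-f'(z)\phi^\top\xi\,\mathbf 1_{\{|\xi|\le\eta\}}\Big)\nu(d\xi)$$

and $\gamma$ is the drift of $R$ for this truncation. We claim that for some constant $K$,

$$\Lambda(z,\phi)\ge-Kf(z)\quad\text{whenever }|\phi|\le z/r.\tag{4.1}$$

Outside $(a,b)$ we have $f=f'=f''=0$, so $\Lambda\ge0$. On $[a+\delta,b-\delta]$, the function $\Lambda$ is bounded and $f$ is bounded away from zero.

Now let $z=a+s$ with $0<s\le\delta$. For $|\xi|\le\eta$ the number $h:=\phi^\top\xi$ satisfies $|h|\le\delta$. Since $f$ is convex on $(-\infty,a+2\delta]$ and $f''\ge cs$ on $[z,a+2\delta]$, the integrand is at least $\frac12cs(h^+)^2$. For $|\xi|>\eta$ it is at least $-f(z)$.

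By Assumption 4.2, the continuous function $e\mapsto\int_{|\xi|\le\eta}((e^\top\xi)^+)^2\nu(d\xi)$ has a positive minimum on the unit sphere. Also $f''(z)\ge0$, and $|f'(z)|$ is at most a constant times $s^2$. Hence there are constants $c_1,c_2>0$ with

$$\Lambda(z,\phi)+\nu(|\xi|>\eta)f(z)\ \ge\ c_1s|\phi|^2-c_2s^2|\phi|\ \ge\ -\frac{c_2^2}{4c_1}s^3 .$$

As $f(z)\ge(b-a-\delta)^3s^3$, this gives (4.1) near $a$. The argument near $b$ is symmetric.

By (4.1), $e^{Kt}f(W_t)$ is a bounded local submartingale, hence a submartingale. Therefore $\mathbb E[f(W_T)]\ge e^{-K(T-t)}\mathbb E[f(W_t)]>0$. □

**Theorem 4.4** *Under Assumptions 2.1–2.3 and 4.2, suppose that $U$ is affine near $x$. Then $N=\infty$. Moreover no optimizer, except possibly the constant $x$, is a function of $Y_*$.*

*In particular, if Assumption 2.3 holds for all $x>0$, then in these models the conjecture holds for all $x>0$ if and only if $U$ is strictly concave.*

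*Proof* Let $U$ be affine on $(a,b)$, where $0<a<x<b<\infty$. Let $W$ be a wealth process with $W_0=x$ and $W_T\in\mathcal O$. The event $\{a<W_T<b\}$ is contained in $A_0$, and it is nonnull by Lemma 4.3.

The second part of Assumption 4.2 is equivalent to $R_t$ having an atomless law for every $t>0$, see Sato [12] Theorem 27.4. So $\mathcal F_t$ is atomless for $t>0$.

If $\Omega_c$ were nonnull, it would contain an event $B$ with $0<\mathbb P(B)<1$. The claim $1+\mathbf 1_B$ would then be replicable from a capital in $(1,2)$, contrary to Lemma 4.3. Thus $\Omega_c$ is null, and $N=\infty$ by Proposition 3.7.

Suppose now that $W_T$ is a function of $Y_*$. Since $Y_*$ is constant on $\{a<W_T<b\}$, so is $W_T$. Lemma 4.3, applied to small intervals around $x$, shows that this constant is $x$. Applied to $(a,x)$ and $(x,b)$, and combined with right continuity, it shows that $W$ never visits $J:=(a,b)\setminus\{x\}$.

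For $\phi\neq0$ we have $\nu\{\xi:x+\phi^\top\xi\in J\}>0$. The compensation formula therefore gives $\phi=0$ almost everywhere on $\{W_-=x\}$. With $\sigma:=\inf\{t:W_t\ne x\}$, it follows that $W_{\sigma\wedge T}=x$. But $W_\sigma\notin(a,b)$ on $\{\sigma\le T\}$, by right continuity. Hence $W\equiv x$.

The last assertion follows from the first and Remark 3.6. □

*Remark 4.5* In the example of [15], no deterministic convex combination of $X^-$ and $X^+$ is optimal. In the situation of Theorem 4.4, unless it is optimal not to trade, no formula in $Y_*$ whatever produces an optimizer.

### 4.3 Discrete Time

Now let $T$ be an integer, and let $S$ and the filtration change only at integer times. The probability space is arbitrary. Under each martingale measure, all wealth processes are then true martingales, see Jacod and Shiryaev [8].

Our idea is to take a piecewise affine utility and show that the optimal wealth cannot stay at its corners for every initial capital. This rests on a countability lemma.

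**Lemma 4.6** *Let $\mathcal G\subset\mathcal F$ be a $\sigma$-field, $\zeta$ a random vector in $\mathbb R^m$ and $(\rho_n)$ a sequence of random variables. There is a sequence $(h_n)$ of $\mathcal G$-measurable vectors with the following property. If $h$ is $\mathcal G$-measurable, $F\in\mathcal G$ and $h^\top\zeta\in\{\rho_1,\rho_2,\dots\}$ on $F$, then $F$ is covered by events $F_n\in\mathcal G$ such that $h^\top\zeta=h_n^\top\zeta$ on $F_n$.*

*Proof* Let $\mu_\omega$ be a regular conditional law of $(\zeta,(\rho_n))$ given $\mathcal G$. Let $(z^j,r^j)_{j\le m}$ be the coordinates under $\mu_\omega^{\otimes m}$. Write $M$ for the matrix with rows $z^j$, and $M^\dagger$ for its Moore–Penrose inverse, which is a Borel function of $M$. For $\mathbf k\in\mathbb N^m$ put

$$\Phi_{\mathbf k}:=M^\dagger(r^1_{k_1},\dots,r^m_{k_m})^\top.$$

The quantiles at rational levels of the entries of the $\Phi_{\mathbf k}$ under $\mu_\omega^{\otimes m}$ form a countable family of $\mathcal G$-measurable variables. Let $(h_n)$ enumerate all vectors with entries in this family.

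Take $h$ and $F$ as in the statement. For almost every $\omega\in F$ we have $h(\omega)^\top z\in\{r_1,r_2,\dots\}$ for $\mu_\omega$-almost every $(z,r)$. Fix such an $\omega$. Let $\bar h$ be the orthogonal projection of $h(\omega)$ on the linear span of the support of $z$.

With positive probability $z^1,\dots,z^m$ span this space. In that case $\bar h=M^\dagger Mh(\omega)=\Phi_{\mathbf k}$ for some $\mathbf k$. Hence $\bar h$ is an atom of the law of some $\Phi_{\mathbf k}$. Every atom of a real law is a quantile at a rational level, so $\bar h=h_n(\omega)$ for some $n$. It remains to set

$$F_n:=\{\omega:(h(\omega)-h_n(\omega))^\top z=0\ \ \mu_\omega\text{-a.s.}\}.\qquad\square$$

**Theorem 4.7** *In every finite discrete time market satisfying Assumption 2.1, there are a standard $U$ and $x>0$ with $w(x)<\infty$ such that $N=n(\Omega)$ for every dual solution.*

*Consequently, the conjecture holds for all standard $U$ and all $x$ with $w(x)<\infty$ if and only if the market is complete, that is, $\mathcal M$ is a singleton.*

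*Proof* The second assertion follows from the first and Remark 3.6, since the conjecture implies $N\le1$.

Suppose first that $L^0(\mathcal F)$ is finite dimensional. Let $X$ be the optimizer for the utility $2\sqrt z$ at $x=1$. It takes finitely many positive values, and the dual minimizer is $X^{-1/2}$. Choose $U$ with $U(0)=0$ and a continuous nonincreasing derivative which equals $z^{-1/2}$ outside a compact subset of $(0,\infty)$ and equals $v^{-1/2}$ near each value $v$ of $X$. Then $U$ is standard, and the same pair gives equality in (2.2). Hence $A_0=\Omega$ and $N=n(\Omega)$.

From now on $L^0(\mathcal F)$ is infinite dimensional. It suffices to find $U$ and $x$ with $n(A_0)=\infty$. Fix a martingale measure $\mathbb Q$ with density $Z$.

*Step 1: the utility.* Choose $y_k>0$ with $y_{k+1}\le y_k/2$ and $\mathbb P(Z<ky_k)\le2^{-k}$. Define

$$\tilde U(y):=\sum_{k\ge1}(1-y/y_k)^++\sum_{k\ge1}2^{-k}(1-2^{-k}y)^+,\qquad U(z):=\inf_{y>0}\{\tilde U(y)+zy\}.$$

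On $(0,\infty)$ the function $\tilde U$ is finite, convex and strictly positive, and it decreases from $\infty$ to $0$. Also $|q|y\le3$ for $q\in\partial\tilde U(y)$. So $U$ is standard, with conjugate $\tilde U$.

For every $y>0$,

$$\mathbb E[\tilde U(yZ)]\le1+\sum_k\mathbb P(yZ<y_k)<\infty.$$

Thus $w(x)<\infty$ and an optimizer exists for every $x>0$. The bound $0\le U(X)\le\tilde U(yZ)+yZX$, with $y$ arbitrarily small, shows that $\{U(X):X\in\mathcal X(x)\}$ is uniformly integrable for each $x$.

Since $\tilde U$ is piecewise affine, there is a countable set $C$, independent of $x$, in which $X^-$ and $X^+$ take their values. We call a wealth process $W$ optimal if $W_0>0$ and $W_T$ is optimal for the capital $W_0$.

*Step 2: a finite dimensional space.* Let $t\ge1$ be the first time at which $L^0(\mathcal F_t)$ is infinite dimensional. The space

$$\mathcal W:=\{c+(H\cdot S)_t:c\in\mathbb R,\ H\text{ predictable}\}$$

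is finite dimensional, because $L^0(\mathcal F_{t-1})$ is.

Choose disjoint nonnull events $B_1,B_2,\dots$ in $\mathcal F_t$ and put $B^k:=\bigcup_{j\ge k}B_j$. The subspaces $\{\xi\in\mathcal W:\xi=0\text{ on }B^k\}$ increase with $k$, so they are eventually constant. After discarding finitely many $B_j$ we may assume they are all equal. Then for $\xi\in\mathcal W$ and any $k$, the variable $\xi\mathbf 1_{B^k}$ determines $\xi\mathbf 1_{B^1}$.

*Step 3: the set $\Gamma:=\{W_t\mathbf 1_{B^1}:W\text{ optimal}\}$ is uncountable.* Suppose it is countable. For $\eta\in\Gamma$, let $I_\eta$ be the set of initial values of optimal $W$ with $W_t\mathbf 1_{B^1}=\eta$. These sets cover $(0,\infty)$. They are disjoint, since otherwise convex combinations would give uncountably many elements of $\Gamma$.

Each $I_\eta$ is closed in $(0,\infty)$. Indeed, let $x_n\in I_\eta$ converge to $x>0$, with corresponding processes $W^n$. By Delbaen and Schachermayer [5] Lemma A1.1, there are convex combinations $\bar W^n$ of $W^n,W^{n+1},\dots$ whose terminal values converge almost surely to some $X$. Fatou's lemma gives $X\in\mathcal X(x)$. Concavity of $U$, uniform integrability and continuity of $u$ give $\mathbb E[U(X)]\ge u(x)$. So $X=W_T$ for an optimal $W$ with $W_0=x$. Two further applications of Fatou's lemma give

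$$W_t=\mathbb E_{\mathbb Q}[X\mid\mathcal F_t]\le\liminf_n\bar W^n_t,\qquad\mathbb E_{\mathbb Q}\big[\liminf_n\bar W^n_t\big]\le x=\mathbb E_{\mathbb Q}[W_t].$$

Hence $W_t=\liminf_n\bar W^n_t$, and $x\in I_\eta$.

By Sierpiński's theorem [13], a compact interval cannot be partitioned into countably many closed sets of which at least two are nonempty. So $\Gamma$ has a single element $\eta$. Then $\mathbb E_{\mathbb Q}[\eta]\le x$ for all $x>0$, and $\eta=0$. But $U'(0+)=\infty$, so every optimal $W$ has $W_T>0$ and hence $W_t>0$. This is a contradiction.

*Step 4: few wealth processes end in $C$.* We construct, for $s=T,\dots,t$, a sequence $(\rho^s_n)_n$ of $\mathcal F_s$-measurable variables such that, for every wealth process $W$ and every $F\in\mathcal F_t$,

$$W_T\in C\text{ on }F\quad\Longrightarrow\quad W_s\in\{\rho^s_1,\rho^s_2,\dots\}\text{ on }F.$$

For $s=T$, enumerate $C$. To pass from $s>t$ to $s-1$, apply Lemma 4.6 with $\mathcal G=\mathcal F_{s-1}$, $\zeta=(1,\Delta S_s)$ and $(\rho^s_n)$. Let $\rho^{s-1}_n$ be the first entry of $h_n$. For $h=(W_{s-1},H_s)$, take the generalized conditional $\mathbb Q$-expectation of the identity $h^\top\zeta=h_n^\top\zeta$ on $F_n$. This gives $W_{s-1}=\rho^{s-1}_n$ on $F_n$, as required.

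Now fix $k$ and a basis $(e_i)$ of $\mathcal W$. Apply Lemma 4.6 with trivial $\mathcal G$, with $\zeta=(e_i\mathbf 1_{B^k})_i$, and with $0$ added to the sequence $(\rho^t_n)$. It shows that the wealth processes with $W_T\in C$ on $B^k$ give only countably many variables $W_t\mathbf 1_{B^k}$. By Step 2, they give only countably many variables $W_t\mathbf 1_{B^1}$.

*Step 5: conclusion.* By Steps 3 and 4, there is an optimal $W$ such that $\{W_T\notin C\}\cap B^k$ is nonnull for every $k$. Take $x=W_0$. Since $\{W_T\notin C\}\subset A_0$, infinitely many of the events $A_0\cap B_j$ are nonnull.

Suppose that $n(A_0)<\infty$. The finite sums $f=\sum_jc_j\mathbf 1_{A_0\cap B_j}$ which annihilate $V(A_0)$ then form an infinite dimensional space. Each of them is replicable, so

$$\mathbb E_{\mathbb Q}[f\mid\mathcal F_t]=\sum_jc_j\mathbf 1_{B_j}\mathbb Q(A_0\mid\mathcal F_t)\in\mathcal W.$$

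This linear map is injective, which contradicts $\dim\mathcal W<\infty$. Hence $n(A_0)=\infty$, and $N=n(\Omega)=\infty$ by Theorem 3.3. □

*Remark 4.8* The dimension $n(\Omega)$ can be any positive integer or $\infty$, already in one period. So each of these values occurs as $N$ for some standard utility.
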